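# A SHARP LOWER BOUND FOR THE BIAS OF MULTIPLE IMPUTATION VARIANCE ESTIMATORS WITH MANY SMALL STRATA

Claude

*Autonomous unpublished manuscript*

Bayesian multiple imputation is considered for a normal linear model whose strata share $p$ regression coefficients, while the stratum variances receive independent copies of one prior. Each stratum has $r$ respondents and the number of strata tends to infinity. For $r\ge\max(3,p+1)$, a sharp inequality is obtained between the worst overestimation and the worst underestimation by Rubin's variance estimator, over all designs and error variances. It covers every proper prior and the usual improper ones, so none of these removes the asymptotic bias in general. The minimax prior is unique. As the number of imputations grows, it tends to the conventional prior and not to the bias-correcting prior of Kim (2004). For $r=2$ and $p=1$, Kim's prior gives confidence intervals whose coverage tends to zero whenever a positive fraction of the information is missing. A non-Bayesian modification is asymptotically unbiased for $r\ge\max(3,p+1)$.

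*AMS subject classifications.* Primary 62D10; secondary 62F15, 62J05.

*Key words and phrases.* Incidental parameters, minimax prior, nonresponse, stratified sampling.

**1. Introduction.** Multiple imputation [Rubin (1987)] fills in missing values by repeated posterior draws and estimates variances by a fixed combining formula. In the normal linear model, Schenker and Welsh (1988), abbreviated SW, proved that the formula is asymptotically unbiased under the prior $d\tau/\tau$ for the error variance $\tau$. Kim (2004) computed its exact bias. He showed that the bias vanishes, for every design and every error variance, under the prior $d\tau/\tau^2$ of Meng and Zaslavsky (2002).

Kim's main suggested application is stratified sampling, where each stratum has its own variance and few respondents. If each stratum also has its own regression coefficients, his result applies one stratum at a time. Small strata, however, often force the imputer to share coefficients among strata. We determine how much of the bias a choice of prior can then remove.

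There are $H$ strata. Stratum $h$ has $r>p$ respondents, with outcomes $\mathbf y_h$ and fixed $r\times p$ design matrix $X_h$. It also has $m_h$ nonrespondents, with outcomes $\tilde{\mathbf y}_h$ and fixed design matrix $Z_h$. Response is ignorable and the set of respondents is held fixed. The data follow the model of SW and Kim,

$$
\mathbf y_h=X_h\beta+\mathbf e_h,\qquad \tilde{\mathbf y}_h=Z_h\beta+\tilde{\mathbf e}_h,
\tag{1}
$$

with all errors independent $N(0,\sigma^2)$. The imputer allows a separate variance $\tau_h$ in each stratum, so the imputation model is correct and contains (1). The prior for $\beta$ is flat. The $\tau_h$ have independent priors equal to a nonzero measure $\Pi$ on $(0,\infty)$, which need not be finite. For $q>0$, write

$$
f(q)=\int\tau^{-r/2}e^{-q/(2\tau)}\,\Pi(d\tau),\qquad
\Pi(d\tau\mid q)=f(q)^{-1}\tau^{-r/2}e^{-q/(2\tau)}\,\Pi(d\tau).
\tag{2}
$$

A draw from the posterior predictive distribution is made in three steps.

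[M1] Draw $\beta^*$ from the density proportional to $b\mapsto\prod_h f(|\mathbf y_h-X_hb|^2)$.

[M2] Draw $\tau_h^*$ from $\Pi(\,\cdot\mid|\mathbf y_h-X_h\beta^*|^2)$, independently over $h$.

[M3] Impute $\tilde{\mathbf y}_h$ by $Z_h\beta^*+(\tau_h^*)^{1/2}\mathbf e_h^*$, where the $\mathbf e_h^*$ are independent standard normal vectors.

We make $M\ge2$ independent draws. Let $\hat\beta_{(k)}$ be the ordinary least squares estimator from the $k$th completed data set, and let $\hat V_{(k)}$ be its usual variance estimator. The point estimator and Rubin's variance estimator are

$$
\hat\beta_M=M^{-1}\sum_{k=1}^M\hat\beta_{(k)},\qquad
\hat V_M=W_M+(1+M^{-1})B_M,
\tag{3}
$$

where $W_M$ is the average of the $\hat V_{(k)}$ and $B_M$ is the sample covariance matrix of the $\hat\beta_{(k)}$. The *power priors* are

$$
\Pi_\nu(d\tau)=\tau^{-\nu/2-1}\,d\tau .
\tag{4}
$$

The SW prior has $\nu=0$ and Kim's prior has $\nu=2$.

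Let $F_+$ and $F_-$ be the largest factors by which (3) overestimates and underestimates a variance as $H\to\infty$, over all designs and all $\sigma$. Our main result holds for $r\ge\max(3,p+1)$ and a class of priors containing all proper priors. It states that, if both factors are finite,

$$
(1+M^{-1})(r-2)(F_--1)+r(1-1/F_+)\ge4,
\tag{5}
$$

with equality exactly for the power priors with $-2\le\nu\le2$ and $\nu>2-r$. Thus a prior can exchange overestimation for underestimation, but cannot remove both. Kim's prior is at the end of this frontier where all of the bias is negative.

Several lines of earlier work are related.

- Von Hippel (2013, 2016) compared values of $\nu$ in small samples with a single error variance.
- Meng (1994), Robins and Wang (2000), Kim, Brick, Fuller and Kalton (2006) and Xie and Meng (2017) studied the bias caused by a mismatch between the imputer and the analyst. Yu, D'Agostino McGowan and Williamson (2026) give a recent alternative variance estimator.
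- Audigier et al. (2018) compared homoscedastic and heteroscedastic multilevel imputation by simulation.
- The common mean case of our model goes back to Neyman and Scott (1948). They found the variance factor $r/(r-2)$, the difficulty at $r=2$ and an estimating equation with weights $r-2$. The corresponding modified likelihood appears in Barndorff-Nielsen (1983) and Cox and Reid (1987). Carroll and Cline (1988) treated weights estimated from few replicates.
- The discrepancy between the curvature of a likelihood and the variance of its score is known as information bias; see Schumann, Severini and Tripathi (2023). Finocchio and Schmidt-Hieber (2020) proved posterior inconsistency under product priors in a different incidental parameter problem.

For power priors, the information bias in (11) below is essentially the classical Neyman–Scott calculation. To our knowledge, the bound over all priors, its equality cases and the zero coverage theorem are new.

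Section 2 gives the limiting bias for a general prior, and Section 3 gives the lower bounds. Section 4 describes a modification that escapes them. Extensions, numerical values and a discussion follow in Sections 5–7. The main proofs are in the appendices.

**2. Properties with many strata.** We let $H\to\infty$ with $r$, $p$ and $M$ fixed. A *design* is a sequence $(X_h,Z_h)$ with bounded entries and bounded $m_h$ such that

$$
H^{-1}\sum_hX_h'X_h\to S,\qquad H^{-1}\sum_hZ_h'Z_h\to T,\qquad H^{-1}\sum_hm_h\to m,
$$

where $S$ is positive definite. Put $N=S+T$. The means of $1/\tau$ and $\tau$ under $\Pi(\cdot\mid q)$ are

$$
w(q)=-\frac{2f'(q)}{f(q)},\qquad v(q)=\frac1{2f(q)}\int_q^\infty f(s)\,ds .
\tag{6}
$$

The family $\Pi(\cdot\mid q)$ has monotone likelihood ratio. Hence $w$ is nonincreasing and $v$ is nondecreasing. Jensen's inequality gives $wv\ge1$.

We call $\Pi$ *regular* if $f$ and $v$ are finite on $(0,\infty)$ and $f(q)$ grows at most like a power of $1/q$ as $q\to0$. Since $r\ge2$, every proper prior is regular. The power prior $\Pi_\nu$ is regular exactly when $\nu>2-r$.

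With $q\sim\sigma^2\chi_r^2$, define the following functions of $\sigma$:

$$
\lambda=\frac{E\,v(q)}{\sigma^2},\qquad
A=\frac{E\{qw(q)\}}r,\qquad
C=\frac{\sigma^2E\{qw(q)^2\}}r,\qquad
\kappa=\frac CA .
\tag{7}
$$

For a regular prior, $\lambda$ and $A$ are finite, and so is $C$ when $r\ge3$; see Appendix A. Whether $C$ is finite does not depend on $\sigma$.

The factor $\lambda$ is the inflation of the imputed residual variance, and it plays the role of Kim's $\lambda$. The factor $\kappa$ is the ratio of the limiting sampling variance of the center of the posterior of $\beta$ to the limiting posterior variance.

For a vector $\mathbf c\ne0$, put $\tilde{\mathbf c}=N^{-1}\mathbf c$ and

$$
s_0=\tilde{\mathbf c}'S\tilde{\mathbf c},\qquad
s_1=\tilde{\mathbf c}'T\tilde{\mathbf c},\qquad
s_2=\tilde{\mathbf c}'TS^{-1}T\tilde{\mathbf c},
$$

$$
V_0=s_0+2s_1+\frac{\kappa s_2}A,\qquad
V_1=\lambda s_1+\frac{s_2}A,\qquad
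\omega=\frac{r+m\lambda}{r+m}.
$$

THEOREM 2.1. *Assume model* (1) *with $r>p$, and let $\Pi$ be regular with $C<\infty$. For every design, the following limits hold jointly in distribution and are independent:*

$$
\begin{aligned}
\sigma^{-1}H^{1/2}\,\mathbf c'(\hat\beta_M-\beta)&\to N(0,\,V_0+V_1/M),\\
\sigma^{-2}H\,\mathbf c'\hat V_M\mathbf c&\to\omega(s_0+s_1)+(1+M^{-1})V_1\,\frac{\chi^2_{M-1}}{M-1}.
\end{aligned}
\tag{8}
$$

Appendix A contains the proof.

We measure asymptotic bias by the mean of the second limit divided by the variance of the first:

$$
\rho=\frac{\omega(s_0+s_1)+(1+M^{-1})V_1}{V_0+V_1/M}.
\tag{9}
$$

The numerator minus the denominator is

$$
(\omega-1)(s_0+s_1)+(\lambda-1)s_1-(\kappa-1)s_2/A.
\tag{10}
$$

The first two terms vanish when $\lambda=1$, and the last vanishes when $\kappa=1$.

For $\Pi_\nu$ we have $f(q)\propto q^{-(r+\nu)/2}$, $w(q)=(r+\nu)/q$ and $v(q)=q/(r+\nu-2)$. For $r\ge3$, this gives

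$$
\lambda=\frac r{r+\nu-2},\qquad A=\frac{r+\nu}r,\qquad \kappa=\frac{r+\nu}{r-2}.
\tag{11}
$$

So $\lambda=1$ requires $\nu=2$, whereas $\kappa=1$ requires $\nu=-2$. Under Kim's prior, (10) equals $-4rs_2/(r^2-4)$.

The imputation is equivariant under shifts of $\beta$. Therefore the difference between $\hat\beta_M$ and the complete sample least squares estimator is independent of that estimator under (1). The orthogonality that Kim [(2004), equation (28)] uses as his congeniality condition is thus present, and (10) is not caused by its failure. The procedures are not congenial in the stricter sense of Meng (1994), because least squares is not the imputer's posterior mean.

**3. Lower bounds.** The conflict between $\lambda$ and $\kappa$ in (11) is not special to power priors.

LEMMA 3.1. *Let $r\ge3$ and let $\Pi$ be regular. Suppose that $\lambda\le\lambda_0<\infty$ and $\kappa\le\kappa_0<\infty$ for all $\sigma>0$. Then*

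$$
(r-2)\kappa_0\ge2+r/\lambda_0 .
\tag{12}
$$

*If equality holds, then $\Pi$ is a multiple of $\Pi_\nu$ with $r+\nu=(r-2)\kappa_0$.*

For fixed $r$, $p$, $M$ and $\Pi$, define

$$
F_+=\sup\rho,\qquad F_-=\sup\rho^{-1}.
$$

The suprema are over all $\sigma>0$, all designs and all $\mathbf c\neq0$. Both are at least 1, since $\rho=1$ when nothing is missing. The analogue of Kim's theorem would be $F_+=F_-=1$.

THEOREM 3.1. *Let $r\ge\max(3,p+1)$ and $M\ge2$. Every regular prior with finite $F_+$ and $F_-$ satisfies*

$$
(1+M^{-1})(r-2)(F_--1)+r(1-1/F_+)\ge4 .
$$

*Equality holds if and only if $\Pi$ is a multiple of $\Pi_\nu$ with $-2\le\nu\le2$ and $\nu>2-r$. For these priors,*

$$
F_+=\frac r{r+\nu-2},\qquad F_-=1+\frac{M(\nu+2)}{(M+1)(r-2)}.
\tag{13}
$$

COROLLARY 3.1. *Let $r\ge\max(3,p+1)$ and $M\ge2$. The minimum of $\max(F_+,F_-)$ over regular priors is the root $F^*>1$ of*

$$
(1+M^{-1})(r-2)(F-1)+r(1-1/F)=4 .
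$$

*Up to a constant multiple, the only minimizer is $\Pi_{\nu^*}$, where $\nu^*=2-r+r/F^*$. Moreover,*

$$
0<\nu^*<\frac2{2M+1}.
$$

*In particular, $\nu^*\to0$ and $F^*\to r/(r-2)$ as $M\to\infty$.*

These three results are proved in Appendix B.

The number $r/(r-2)$ is the inflation factor of the SW method with $r$ residual degrees of freedom. With one error variance, Kim's prior removes this factor completely. With many variances and shared coefficients, no regular prior improves on it in the worst case as $M\to\infty$. In the same limit, Kim's prior has the larger worst-case factor $(r+2)/(r-2)$, and its error is an underestimation.

Xie and Meng (2017) showed that doubling Rubin's estimator protects against uncongeniality in regular models of fixed dimension. By (13), doubling is not enough for Kim's prior here when $3\le r\le5$ and $M\ge4$.

At $r=2$, no finite pair $(F_+,F_-)$ can satisfy (5). The next theorem describes the failure.

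THEOREM 3.2. *Assume model* (1) *with $r=2$ and $p=1$, and let $\Pi$ be regular.*

(i) *If $C<\infty$, then $F_+=\infty$.*

(ii) *Suppose that $C=\infty$ and that $qw(q)$ is bounded on $(0,1]$. Then, for every $\sigma>0$ and every design with $T>0$,*

$$
|\hat\beta_M-\beta|\big/\hat V_M^{1/2}\to\infty\quad\text{in probability}.
\tag{14}
$$

*Hence the coverage of $\hat\beta_M\pm t\hat V_M^{1/2}$ tends to zero whenever the critical value $t$ is bounded in probability.*

(iii) *Every $\Pi_\nu$ with $\nu>0$, including Kim's prior, satisfies the assumptions of* (ii). *For these priors and $T>0$,*

$$
(H/\log H)^{1/2}(\hat\beta_M-\beta)\to N\!\left(0,\ \frac{\sigma^2T^2}{N^2S}\right)\quad\text{in distribution}.
$$

The proof is given in Appendix C.

Part (ii) applies to Rubin's $t$ interval, which has at least $M-1$ degrees of freedom. The failure comes from strata in which both errors happen to be small. These strata receive large weights and move the center of the posterior by much more than its spread.

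**4. A modification.** A Bayesian imputer must use the same prior in [M1] and [M2]. The bound can be avoided by giving up this requirement. We use $\nu=-2$ for the coefficients and $\nu=2$ for the variances.

[M1′] Draw $\beta^*$ from the density proportional to $b\mapsto\prod_h|\mathbf y_h-X_hb|^{-(r-2)}$.

[M2′] Draw $\tau_h^*=|\mathbf y_h-X_h\beta^*|^2/\chi^2_{r+2}$, independently over $h$.

The first step uses the modified Neyman–Scott likelihood, and the second uses Kim's correction.

THEOREM 4.1. *Assume model* (1) *with $r\ge\max(3,p+1)$, and impute by* [M1′], [M2′] *and* [M3]. *Then* (8) *holds with $\lambda=\kappa=1$ and $A=(r-2)/r$. Consequently $\rho=1$ for every $\sigma$, every design and every $\mathbf c\ne0$.*

The theorem is proved at the end of Appendix A.

The term $V_0$ is the same as for the power priors, since $\kappa/A=r/(r-2)$ in every case. The modification therefore changes the limiting variance of the point estimator only through the Monte Carlo term $V_1/M$.

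**5. Extensions.** We record five variations on the setting.

*Stratum intercepts.* Suppose that both the imputer and the analyst add an intercept for each stratum, and that the intercepts have flat priors. In each stratum, list the respondents first and take Helmert contrasts. The first $r-1$ contrasts are observed and the remaining $m_h$ are missing. Integrating out the intercept leaves the likelihood of the contrasts, which follow model (1). The estimators $\hat\beta_{(k)}$ and $\hat V_{(k)}$ depend only on the contrasts. All of our results therefore hold for the transformed design, with $r-1$ in place of $r$. In particular, with one shared slope, the zero coverage in Theorem 3.2 occurs at three respondents per stratum.

*Unequal true variances.* Imputation under a power prior, and the modification in Section 4, commute with rescaling a stratum. Suppose that the true variances $\sigma_h^2$ differ and that the analyst uses weights proportional to $\sigma_h^{-2}$. Then the results for these methods hold with $(X_h/\sigma_h,Z_h/\sigma_h)$ in place of $(X_h,Z_h)$, provided that the rescaled sequence is a design.

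*Unequal numbers of respondents.* Let $p=1$ and $T>0$, and let the numbers $r_h\ge2$ of respondents be bounded. Under Kim's prior, (14) holds as soon as

$$
\liminf_{H\to\infty}H^{-1}\sum_{h:\,r_h=2}X_h'X_h>0 .
\tag{15}
$$

Thus a small positive share of strata with two respondents is enough to make the coverage tend to zero. This is shown at the end of Appendix C.

*Priors chosen after seeing the design.* Such a choice does not evade Theorem 3.1 when two coefficients are of interest. Take $p=2$, $r\ge3$, $S=I$, $T=\operatorname{diag}(0,\theta)$ and $m_h=m\ge1$. Suppose that, for all $\sigma$, the first coefficient has $\rho\le F_+$ and the second has $\rho^{-1}\le F_-$, where $F_+$ and $F_-$ are now given finite numbers.

The first condition says that $\omega\le F_+$, so $\lambda\le(1+r/m)F_+$. The Cauchy–Schwarz inequality gives $A^2\le C$, that is, $A\le\kappa$. The second condition and (9) then yield

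$$
\kappa\{1-O(\theta^{-1})\}\le1+(1+M^{-1})(F_--1),
$$

with a constant that depends only on $r$, $F_+$ and $F_-$. By Lemma 3.1, (5) holds for this single design up to an error that vanishes as $m,\theta\to\infty$, uniformly over regular priors.

*Drawing the variances first.* One may also draw each variance from its own stratum alone, and then draw $\beta^*$ given the variances. This does not repair Kim's prior. Consider the common mean model with $d=r-1\ge5$ and $\nu>2-d$. Let $Q_h$ be the sum of squares of the respondents about their stratum mean. Draw $\tau_h^*=Q_h/\chi^2_{d+\nu}$, and draw $\beta^*$ from its normal posterior given these variances.

The weights $\pi_h=\tau_h^{*-1}/E(\tau_h^{*-1})$ are independent of the mean errors $\bar e_h$, and

$$
H^{1/2}(\beta^*-\beta)=H^{-1/2}\sum_h\pi_h\bar e_h
+\sigma\left\{\frac{d-2}{r(d+\nu)}\right\}^{1/2}\xi+o_p(1),
$$

where $\xi$ is an independent standard normal variable. Also,

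$$
E\{E(\pi_h\mid Q_h)^2\}=\frac{d-2}{d-4},\qquad
E\operatorname{Var}(\pi_h\mid Q_h)=\frac{2(d-2)}{(d+\nu)(d-4)}.
$$

Apply the central limit theorem jointly to the $M$ draws and substitute in (A.7). This gives (8) with

$$
\lambda=\frac d{d+\nu-2},\qquad \kappa=\frac{d+\nu}{d-2},\qquad A=\frac{(d+\nu)(d-4)}{(d-2)^2}.
$$

Again $\lambda=1$ requires $\nu=2$ and $\kappa=1$ requires $\nu=-2$.

**6. Numerical comparison.** Table 1 evaluates (9) for the common mean model, using $M=5$ and the three response rates $r/(r+m)$ of Kim's study. Table 2 gives the worst-case factors. The entries are values of the limiting formulas, not simulation results.

TABLE 1
*Limiting ratio $\rho$ of estimated to true variance for a common mean*

| $r$ | SW, rate 0.8 | Kim, rate 0.8 | SW, rate 0.6 | Kim, rate 0.6 | SW, rate 0.4 | Kim, rate 0.4 |
|---|---|---|---|---|---|---|
| 3 | 1.47 | 0.91 | 1.43 | 0.72 | 1.12 | 0.52 |
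| 4 | 1.25 | 0.95 | 1.25 | 0.83 | 1.08 | 0.67 |
| 6 | 1.13 | 0.97 | 1.14 | 0.90 | 1.05 | 0.79 |
| 10 | 1.07 | 0.98 | 1.07 | 0.94 | 1.02 | 0.87 |

TABLE 2
*Worst-case factor $\max(F_+,F_-)$ for $M=5$*

| $r$ | SW | Kim | Best regular prior | Section 4 |
|---|---|---|---|---|
| 3 | 3.00 | 4.33 | 2.74 | 1 |
| 4 | 2.00 | 2.67 | 1.88 | 1 |
| 6 | 1.50 | 1.83 | 1.45 | 1 |
| 10 | 1.25 | 1.42 | 1.23 | 1 |

At high response rates Kim's prior still reduces the size of the bias, although it reverses the sign. At low response rates it increases the size as well. The reason is that $s_2/s_0$ is the square of the odds of nonresponse in this model, so the last term of (10) dominates when much is missing.

**7. Discussion.** With a single error variance, one choice of prior corrects both the residual draws and the coefficient draws. With many variances and shared coefficients, the two corrections point in opposite directions. Theorem 3.1 shows that no regular prior reconciles them, and that the power priors already give the best compromises.

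The results have three restrictions. First, bias is defined through limit distributions, and we do not claim convergence of the finite sample moments. Second, the factors $F_+$ and $F_-$ are approached at designs with much missing data; Table 1 shows the effect at ordinary designs. Third, the variances have independent and identical priors.

Independence cannot simply be dropped. If the prior forces all the variances to be equal, Kim's theorem gives exact unbiasedness under (1). Hierarchical priors lie between these two cases and are not covered here. The results give a theoretical reason to pool variance information over small strata, in agreement with the empirical advice of Audigier et al. (2018). If the variances are kept separate and $r\ge\max(3,p+1)$, the method of Section 4 is an alternative.

## APPENDIX A

PROOFS OF THEOREMS 2.1 AND 4.1. By equivariance, take $\beta=0$. The letters $K$ and $\eta$ denote positive constants that may change from line to line. They do not depend on $h$, $H$ or $u$.

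To analyze [M1], we use only that $f$ is finite and that

$$
f(q)=O(q^{-K})\ \text{ as }q\to0,\qquad f(q)=O(q^{-\eta})\ \text{ as }q\to\infty .
\tag{A.1}
$$

A regular prior satisfies (A.1), because $qf(q)\le2\int_{q/2}^\infty f$. So does $\Pi_{-2}$ when $r\ge3$.

Since $w$ is nonincreasing, for $q\le1$ we have

$$
qw(q)\le4\log\{f(q/2)/f(q)\}\le K(1+|\log q|).
$$

For $z\in\mathbb R^r\setminus\{0\}$, put

$$
\ell(z)=-\log f(|z|^2),\qquad \psi(z)=\nabla\ell(z)=w(|z|^2)z .
$$

Then $|\ell(z)|\le K(1+|\log|z||+|z|^2)$, and $|\psi(z)|\le K|z|$ for $|z|\ge1$. Moreover, $|\psi|^t$ is locally integrable for every $t<r$. In particular $A<\infty$, and $C<\infty$ if $r\ge3$. For $\mathbf e\sim N(0,\sigma^2I_r)$, spherical symmetry gives

$$
E\psi(\mathbf e)=0,\qquad E\psi(\mathbf e)\mathbf e'=AI_r,\qquad
E\psi(\mathbf e)\psi(\mathbf e)'=\sigma^{-2}CI_r,
\tag{A.2}
$$

the last when $C<\infty$.

Let $\bar\ell(z)=E\{\ell(\mathbf e+z)-\ell(\mathbf e)\}$. As a Gaussian convolution, this function is smooth and radial, with gradient $E\psi(\mathbf e+z)$. Differentiating the Gaussian density shows that its Hessian at zero is $\sigma^{-2}AI_r$. It is strictly increasing in $|z|$, because $\ell$ is strictly increasing in $|z|$ and noncentral chi-square distributions are stochastically ordered.

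Put $G(u)=\sum_h\bar\ell(H^{-1/2}X_hu)$ and $J=\sigma^{-2}AS$. It follows that, for each fixed $b_0$ and all large $H$,

$$
\begin{aligned}
G(u)&=\tfrac12u'Ju\,\{1+o(1)\}&&\text{uniformly for }|u|=o(H^{1/2}),\\
G(u)&\ge\eta|u|^2&&\text{for }|u|\le b_0H^{1/2}.
\end{aligned}
\tag{A.3}
$$

The posterior density of $u=H^{1/2}\beta^*$ is proportional to $e^{\Lambda(u)}$, where

$$
\Lambda(u)=-\sum_h\{\ell(\mathbf e_h-H^{-1/2}X_hu)-\ell(\mathbf e_h)\}=u'\Delta-G(u)+R(u).
\tag{A.4}
$$

Here $\Delta=H^{-1/2}\sum_hX_h'\psi(\mathbf e_h)$, and the last equality defines $R$. Since $r>p$, almost surely no $\mathbf e_h$ lies in the column space of $X_h$. Hence $R$ is continuously differentiable, $R(0)=0$ and

$$
\nabla R(u)=H^{-1/2}\sum_hX_h'(D_h-ED_h),\qquad
D_h=\psi(\mathbf e_h-H^{-1/2}X_hu)-\psi(\mathbf e_h).
\tag{A.5}
$$

LEMMA A.1. *Under* (A.1), *there is a constant $b_0$ such that, with probability tending to one,*

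$$
\int_{|u|>b_0H^{1/2}}e^{\Lambda(u)}\,du\le e^{-H}.
$$

PROOF. The $X_h$ are bounded and $S$ is positive definite. So there is $\varepsilon>0$ such that, for large $H$ and every $b\in\mathbb R^p$, at least $2\varepsilon H$ strata satisfy $|X_hb|\ge\varepsilon|b|$. Choose $K_0$ with $P(|\mathbf e|>K_0)<\varepsilon$. With probability tending to one, at most $\varepsilon H$ strata have $|\mathbf e_h|>K_0$. On this event, (A.1) shows that for every sufficiently large $|b|$, at least $\varepsilon H$ strata satisfy $\ell(\mathbf e_h-X_hb)\ge\eta\log|b|$.

Every stratum satisfies $\ell(\mathbf e_h-X_hb)\ge-\log^+f(Q_h)$, where $Q_h=\min_b|\mathbf e_h-X_hb|^2$. The variable $Q_h/\sigma^2$ is chi-square with at least one degree of freedom. Thus $\log^+f(Q_h)$ and $\ell(\mathbf e_h)$ have bounded second moments.

By Chebyshev's inequality, with probability tending to one,

$$
\Lambda(H^{1/2}b)\le KH-\varepsilon\eta H\log|b|
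$$

for all $|b|$ above a fixed constant. Integrate this bound and take $b_0$ large. □

The same count of strata shows that the density in [M1] is almost surely proper for large $H$.

The next lemma is a Bernstein–von Mises theorem under misspecification, of the kind in Kleijn and van der Vaart (2012). We prove it directly because $\psi$ may be singular at the origin.

LEMMA A.2. *Assume* (A.1) *and $C<\infty$. The total variation distance between the posterior distribution of $H^{1/2}\beta^*$ and $N(J^{-1}\Delta,J^{-1})$ tends to zero in probability.*

PROOF. If $r\ge3$, choose $t$ with $\max(2,p)<t<r$. If $r=2$, then $p=1$ and we take $t=2$. In both cases $t>p$ and $|\psi|^t$ is locally integrable.

Therefore $\max_hE|D_h|^t$ is bounded for $|u|\le2b_0H^{1/2}$. For fixed $u$ it tends to zero, by continuity of translation in $L^t$ near the origin and dominated convergence elsewhere. The Marcinkiewicz–Zygmund inequality and (A.5) give $E|\nabla R(u)|^t\le K\max_hE|D_h|^t$. By dominated convergence, the variable

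$$
U^t=\int_{|u|\le2b_0H^{1/2}}|\nabla R(u)|^t(1+|u|)^{-p-1}\,du
$$

has mean tending to zero.

Morrey's inequality [Evans (2010), Section 5.6.2] states that, for $t>p$,

$$
|R(u)-R(0)|\le K|u|^{1-p/t}\left(\int_{|x|\le2|u|}|\nabla R(x)|^t\,dx\right)^{1/t}.
$$

Hence

$$
|R(u)|\le KU(1+|u|)^{3/2}\quad\text{for }|u|\le b_0H^{1/2},\qquad U=o_p(1).
\tag{A.6}
$$

Also $\Delta=O_p(1)$ by (A.2). By (A.3) and (A.6), $\Lambda(u)-(u'\Delta-u'Ju/2)\to0$ in probability, uniformly on bounded sets. On $|u|\le b_0H^{1/2}$ we have the bound

$$
\Lambda(u)\le|\Delta||u|-\eta|u|^2+KU(1+|u|)^{3/2}.
$$

Together with Lemma A.1, this gives $\int|e^{\Lambda(u)}-e^{u'\Delta-u'Ju/2}|\,du\to0$ in probability. Normalizing the two densities proves the lemma. □

LEMMA A.3. *Suppose that* [M2] *uses a regular prior and that $\beta^*\to0$ in probability. Then, in probability,*

$$
H^{-1}\sum_h\tau_h^*Z_h'Z_h\to\lambda\sigma^2T,\qquad
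H^{-1}\sum_h\tau_h^*|\mathbf e_h^*|^2\to\lambda\sigma^2m .
$$

PROOF. We first show that $v(q)=O(e^{\eta q})$ for every $\eta>0$. If $\Pi$ has bounded support, then $v$ is bounded. Otherwise $f(q)$ is at least a positive multiple of $e^{-\eta q}$, and the claim follows from (6). In particular $\lambda<\infty$.

Let $\Gamma(q,\cdot)$ be the quantile function of $\Pi(\cdot\mid q)$, with $\Gamma(0,\cdot)=0$. It is nondecreasing in $q$. We may write $\tau_h^*=\Gamma(|\mathbf e_h-X_h\beta^*|^2,U_h)$, where the $U_h$ are independent uniform variables, independent of the data and of $\beta^*$.

Fix $\varepsilon>0$. With probability tending to one, $\max_h|X_h\beta^*|\le\varepsilon$. On this event each $\tau_h^*$ lies between the two variables

$$
\tau_h^\pm=\Gamma\big((|\mathbf e_h|\pm\varepsilon)_+^2,\,U_h\big).
$$

Each of these two sequences is i.i.d. and integrable. By dominated convergence, both means tend to $\lambda\sigma^2$ as $\varepsilon\to0$. Apply the weak law of large numbers to the two bounding sums, and then let $\varepsilon\to0$. □

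We now prove Theorem 2.1. By Lemma A.2 and a coupling, we may assume that

$$
H^{1/2}\beta^*_{(k)}=J^{-1}\Delta+J^{-1/2}\xi_k+o_p(1),
$$

where $\xi_1,\ldots,\xi_M$ are independent standard normal vectors, independent of the data. Put $\Delta_0=H^{-1/2}\sum_hX_h'\mathbf e_h$, and let $N_H$ and $T_H$ be the averages whose limits are $N$ and $T$. The normal equations give

$$
N_HH^{1/2}\hat\beta_{(k)}=\Delta_0+T_HH^{1/2}\beta^*_{(k)}
+H^{-1/2}\sum_h(\tau^*_{h(k)})^{1/2}Z_h'\mathbf e^*_{h(k)} .
\tag{A.7}
$$

By (A.2) and the Lindeberg theorem, $(\Delta_0,J^{-1}\Delta)$ is asymptotically normal. The two variances are $\sigma^2S$ and $\sigma^2(\kappa/A)S^{-1}$, and the covariance is $\sigma^2I_p$.

Given the data and the parameter draws, the last terms in (A.7) are centered normal vectors, independent over $k$. By Lemma A.3, their covariance matrices tend to $\lambda\sigma^2T$.

Hence the variables $\sigma^{-1}H^{1/2}\mathbf c'\hat\beta_{(k)}$ converge jointly to $Y_0+Y_k$, $k=1,\ldots,M$. Here $Y_0,\ldots,Y_M$ are independent centered normal variables, with $\operatorname{Var}Y_0=V_0$ and $\operatorname{Var}Y_k=V_1$ for $k\ge1$.

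The residual sum of squares of the $k$th completed data set is

$$
\sum_h|\mathbf e_h|^2+\sum_h|Z_h\beta^*_{(k)}+(\tau^*_{h(k)})^{1/2}\mathbf e^*_{h(k)}|^2
-H\hat\beta_{(k)}'N_H\hat\beta_{(k)} .
$$

By Lemma A.3, it equals $H\sigma^2(r+m\lambda)+o_p(H)$. Therefore $HW_M\to\sigma^2\omega N^{-1}$ in probability, and $\mathbf c'N^{-1}\mathbf c=s_0+s_1$. The mean and the sample variance of $Y_1,\ldots,Y_M$ are independent, so (8) follows. □

In this proof, the prior in [M1] enters only through (A.1), $A$ and $C$. The prior in [M2] enters only through Lemma A.3. The two priors may therefore differ. The prior $\Pi_{-2}$ has $w(q)=(r-2)/q$, which gives $A=(r-2)/r$ and $\kappa=1$. The prior $\Pi_2$ has $\lambda=1$. This proves Theorem 4.1. □

## APPENDIX B

PROOF OF LEMMA 3.1. We average the two hypotheses over long intervals of $\log\sigma^2$ and connect them by a differential identity. The method follows the admissibility arguments of Blyth (1951) and Hodges and Lehmann (1951).

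With $q=e^x$, define

$$
a(x)=qw(q),\qquad g(x)=v(q)/q,\qquad a_0=(r-2)\kappa_0,\qquad g_0=\lambda_0/r .
$$

*Step 1: boundedness.* The Cauchy–Schwarz inequality gives $A^2\le C\le\kappa_0A$, so $A\le\kappa_0$. Put $y=\log\sigma^2$. The monotonicity of $w$ and $v$ gives

$$
rA\ge a(y)\,E(\chi_r^2;\,\chi_r^2\le1),\qquad \lambda\ge g(y)\,P(\chi_r^2\ge1).
$$

Thus $a$ and $g$ are bounded on $\mathbb R$. Since $ag\ge1$, the function $\log g$ is also bounded.

*Step 2: a differential identity.* By (6), $2qf(q)g(\log q)=\int_q^\infty f$. Taking logarithms and differentiating in $x$ gives

$$
a=2+\frac1g+2(\log g)' .
\tag{B.1}
$$

In particular, $g'$ is bounded. Put

$$
\alpha=a-a_0,\qquad \gamma=g-g_0,\qquad \delta=2+1/g_0-a_0 .
$$

Then (B.1) becomes

$$
\alpha=\delta-\frac{\gamma}{g_0^2}+\frac{\gamma^2}{g\,g_0^2}+2(\log g)' .
\tag{B.2}
$$

Inequality (12) says that $\delta\le0$. We assume that $\delta\ge0$ and show that $\delta=0$ and $\alpha\equiv0$.

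*Step 3: the hypotheses.* Let $\zeta_j=\log\chi_j^2$. For $\phi\ge0$,

$$
E\{\phi(\chi_r^2)/\chi_r^2\}=\frac{E\phi(\chi^2_{r-2})}{r-2},\qquad
E\{\chi_r^2\,\phi(\chi_r^2)\}=rE\phi(\chi^2_{r+2}).
$$

Hence (7) can be written as

$$
rA=Ea(y+\zeta_r),\qquad r(r-2)C=E\{a(y+\zeta_{r-2})^2\},\qquad \lambda=rEg(y+\zeta_{r+2}).
$$

The hypotheses $C\le\kappa_0A$ and $\lambda\le\lambda_0$ therefore state that, for every $y$,

$$
E(\alpha^2+2a_0\alpha)(y+\zeta_{r-2})\le a_0E\alpha(y+\zeta_r),\qquad
E\gamma(y+\zeta_{r+2})\le0 .
\tag{B.3}
$$

*Step 4: averaging.* For a bounded function $\phi$ and an integrable random variable $\zeta$,

$$
\int_{-L}^{L}\{E\phi(y+\zeta)-\phi(y)\}\,dy
=E\int_0^\zeta\{\phi(L+x)-\phi(-L+x)\}\,dx .
\tag{B.4}
$$

The right side is bounded in absolute value by $2\|\phi\|_\infty E|\zeta|$. If $\phi$ is also square integrable, it tends to zero as $L\to\infty$, by dominated convergence.

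Integrating (B.3) over $[-L,L]$ gives

$$
\int_{-L}^L(\alpha^2+a_0\alpha)\le\varepsilon_1(L),\qquad
\int_{-L}^L\gamma\le\varepsilon_2(L).
$$

Here $\varepsilon_1$ and $\varepsilon_2$ are fixed linear combinations of terms (B.4) with $\phi\in\{\alpha,\alpha^2,\gamma\}$. Substituting (B.2), we obtain

$$
\int_{-L}^L\left(\alpha^2+\frac{a_0\gamma^2}{g\,g_0^2}\right)+2a_0\delta L
\le\varepsilon_1(L)+\frac{a_0\,\varepsilon_2(L)}{g_0^2}-2a_0\log\frac{g(L)}{g(-L)} .
\tag{B.5}
$$

The right side is bounded in $L$. Hence $\delta=0$, which proves (12), and both $\alpha$ and $\gamma$ are square integrable.

It follows that $\varepsilon_1(L)\to0$ and $\varepsilon_2(L)\to0$. Since $\gamma'$ is bounded, we also have $\gamma(\pm L)\to0$. The right side of (B.5) thus tends to zero, so $\alpha\equiv0$. This means that $f(q)\propto q^{-a_0/2}$. By uniqueness of Laplace transforms, $\Pi$ is a multiple of $\Pi_\nu$ with $r+\nu=a_0$. □

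PROOF OF THEOREM 3.1. By (9), $\rho$ is a weighted average of the three numbers

$$
\omega,\qquad \frac{\omega+(1+M^{-1})\lambda}{2+\lambda/M},\qquad \frac{M+1}{M\kappa+1},
\tag{B.6}
$$

with weights proportional to $s_0$, $(2+\lambda/M)s_1$ and $(\kappa+M^{-1})s_2/A$.

For designs with $Z_h=0$, we have $\rho=\omega$, which tends to $\lambda$ as $m\to\infty$. For designs with $Z_h=\theta^{1/2}X_h$, we have $s_1=\theta s_0$ and $s_2=\theta^2s_0$. So $\rho$ tends to the third number in (B.6) as $\theta\to\infty$. Consequently, for every $\sigma$,

$$
\lambda\le F_+,\qquad \kappa\le1+(1+M^{-1})(F_--1).
\tag{B.7}
$$

Apply Lemma 3.1 with these two bounds as $\lambda_0$ and $\kappa_0$. Rearranging (12) gives the stated inequality.

If equality holds, Lemma 3.1 and (11) show that $\Pi$ is a multiple of a regular $\Pi_\nu$ with $\lambda=\lambda_0\ge1$ and $\kappa=\kappa_0\ge1$. By (11), this forces $-2\le\nu\le2$.

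Conversely, take a regular $\Pi_\nu$ with $-2\le\nu\le2$. Then $1\le\omega\le\lambda$ and $\kappa\ge1$. The first two numbers in (B.6) lie in $[1,\lambda]$, and the third is at most 1. Together with (B.7), this gives $F_+=\lambda$ and $F_-=(M\kappa+1)/(M+1)$, which is (13). The left side of the inequality is then $(\nu+2)+(2-\nu)=4$. □

PROOF OF COROLLARY 3.1. In (13), $F_+$ decreases and $F_-$ increases with $\nu$. We have $F_+>F_-$ at $\nu=0$ and $F_+<F_-$ at $\nu=2$. So they agree at a unique $\nu^*\in(0,2)$, and their common value is $F^*$.

The left side of (5) is strictly increasing in both $F_+$ and $F_-$. Any regular prior with $\max(F_+,F_-)\le F^*$ must therefore have $F_+=F_-=F^*$. By the equality case of Theorem 3.1, it is a multiple of $\Pi_{\nu^*}$. Finally,

$$
\frac{M(2+\nu^*)}{(M+1)(r-2)}=\frac{2-\nu^*}{r+\nu^*-2}<\frac{2-\nu^*}{r-2},
$$

which gives $\nu^*<2/(2M+1)$. □

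## APPENDIX C

PROOF OF THEOREM 3.2. For $r=2$, the condition $C<\infty$ is equivalent to $\int_0^1qw(q)^2\,dq<\infty$.

(i) Since $w$ is nonincreasing,

$$
\{qw(q)\}^2\le2\int_0^qs\,w(s)^2\,ds\to0\qquad\text{as }q\to0 .
$$

Hence $v(q)/q\ge1/\{qw(q)\}\to\infty$. It follows that $\lambda\ge P(\chi_2^2\ge1)\,v(\sigma^2)/\sigma^2\to\infty$ as $\sigma\to0$. Theorem 2.1 applies, and designs with $Z_h=0$ and $m\to\infty$ give $F_+\ge\lambda$ for every $\sigma$.

(ii) We keep the notation of Appendix A, with $\beta=0$. Relations (A.3)–(A.5) and Lemmas A.1 and A.3 do not require $C<\infty$.

*Step 1: bounds on the score.* We claim that

$$
|\psi(z)|\le K(|z|^{-1}+|z|),\qquad \|\nabla\psi(z)\|\le K(|z|^{-2}+|z|^2).
\tag{C.1}
$$

The first bound follows from the assumption on $qw(q)$. For the second, put $q=|z|^2$. Then $\|\nabla\psi(z)\|\le w(q)+2q|w'(q)|$ and $2|w'(q)|\le E(\tau^{-2}\mid q)$. The last expectation is nonincreasing in $q$. For $q\le1$, the inequality $x^2\le32e^{x/4}$ gives

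$$
q^2E(\tau^{-2}\mid q)\le32\,\frac{f(q/2)}{f(q)}=32\exp\left(\tfrac12\int_{q/2}^qw\right)\le K .
$$

This proves (C.1).

*Step 2: the linear term.* Define

$$
C_H=\tfrac12\sigma^2E\{qw(q)^2;\ q>1/H\},\qquad q\sim\sigma^2\chi_2^2 .
$$

Then $C_H\to\infty$ and $C_H=O(\log H)$. Split $\Delta$ into three parts according to the size of $|\mathbf e_h|$.

- The terms with $|\mathbf e_h|\le H^{-1/2}$ have a sum with bounded first absolute moment, by (C.1).
- The terms with $|\mathbf e_h|>1$ have a sum with mean zero and bounded variance.
- The remaining terms are independent, symmetric and uniformly bounded. Their total variance is asymptotic to $\sigma^{-2}SC_H$.

The Lindeberg theorem therefore gives

$$
C_H^{-1/2}\Delta\to N(0,\sigma^{-2}S).
\tag{C.2}
$$

*Step 3: the remainder.* Let $|u|\le b_0H^{1/2}$ and $z=H^{-1/2}X_hu$, so that $|z|\le K$. Let $\mathcal E$ be the event that $\min(|\mathbf e_h|,|\mathbf e_h-z|)\le H^{-1/2}$. The integral of $|y|^{-1}$ over any disc of radius $\varepsilon$ is at most $2\pi\varepsilon$. By (C.1), and the mean value theorem in the third line,

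$$
\begin{aligned}
E(|D_h|;\ \mathcal E)&\le KH^{-1/2},\\
E(|D_h|^2;\ \mathcal E^c,\ |\mathbf e_h|\le2|z|)&\le K+K\int_{H^{-1/2}<|y|\le3|z|}|y|^{-2}\,dy\le K\log(2+|u|),\\
E(|D_h|^2;\ |\mathbf e_h|>2|z|)&\le K+K|z|^2\int_{|y|>2|z|}|y|^{-4}\,dy\le K .
\end{aligned}
$$

In (A.5), bound the contribution from the events $\mathcal E$ in $L^1$ and the remaining contribution in $L^2$. This gives $E|R'(u)|\le K(1+|u|)^{1/2}$. Hence

$$
U=\int_{|u|\le b_0H^{1/2}}|R'(u)|(1+|u|)^{-7/4}\,du
$$

has bounded mean, and

$$
|R(u)|\le U(1+|u|)^{7/4}\quad\text{for }|u|\le b_0H^{1/2},\qquad U=O_p(1).
\tag{C.3}
$$

*Step 4: concentration of the posterior.* Put $u=C_H^{1/2}x$ and $\hat x=C_H^{-1/2}\Delta/J$, which is $O_p(1)$ by (C.2). By (A.3), (A.4) and (C.3), uniformly for bounded $x$,

$$
C_H^{-1}\Lambda(C_H^{1/2}x)=\tfrac12J\hat x^2-\tfrac12J(x-\hat x)^2+o_p(1).
\tag{C.4}
$$

For $|u|\le b_0H^{1/2}$, the same relations bound the left side by

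$$
J|\hat x||x|-\eta x^2+o_p(1)(1+|x|)^{7/4}.
$$

For a large constant $x_0$, this bound is at most $-\eta x^2/2$ whenever $|x|\ge x_0$, with probability arbitrarily close to one. By Lemma A.1, the region $|u|>b_0H^{1/2}$ contributes at most $e^{-H}$ to $\int e^\Lambda$.

Fix a small $\varepsilon>0$. We have $C_H\to\infty$ and $C_H=O(\log H)$. So (C.4) and the two tail bounds show that the integral of $e^\Lambda$ over $|x-\hat x|>\varepsilon$ is negligible relative to its integral over $|x-\hat x|\le\varepsilon/2$. Therefore

$$
H^{1/2}\beta^*_{(k)}=\Delta/J+o_p(C_H^{1/2}),\qquad k=1,\ldots,M .
$$

*Step 5: conclusion.* In particular $\beta^*_{(k)}\to0$ in probability, so Lemma A.3 applies. The first and last terms on the right side of (A.7) are $O_p(1)$. Hence

$$
H^{1/2}\hat\beta_{(k)}=\frac{T\Delta}{NJ}+o_p(C_H^{1/2}).
$$

The leading term does not depend on $k$, so $HB_M=o_p(C_H)$. As in Appendix A, $HW_M=O_p(1)$. Thus $H\hat V_M=o_p(C_H)$, while (C.2) gives

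$$
(H/C_H)^{1/2}\hat\beta_M\to N\!\left(0,\ \frac{\sigma^2T^2}{A^2N^2S}\right).
\tag{C.5}
$$

The limit is nondegenerate because $T>0$. This proves (14).

(iii) For $\Pi_\nu$ we have $qw(q)=2+\nu$ and $A=(2+\nu)/2$. Also,

$$
C_H=\tfrac12(2+\nu)^2E\{1/\chi_2^2;\ \chi_2^2>(H\sigma^2)^{-1}\}\sim A^2\log H .
$$

So $C=\infty$, and (C.5) gives the stated limit. □

PROOF OF (14) UNDER CONDITION (15). Group the strata by their finitely many values of $r_h$. It suffices to consider subsequences along which the design averages of every group converge. The functions $f$, $\ell$ and $\psi$ now depend on the group. Relations (A.3)–(A.5) and Lemmas A.1 and A.3 hold with the same proofs, where

$$
J=\sigma^{-2}\lim H^{-1}\sum_h\frac{r_h+2}{r_h}X_h'X_h>0 .
$$

By the moment bounds in the proof of Lemma A.2, the groups with $r_h\ge3$ contribute terms of bounded variance to $\Delta$ and to $R'(u)$. Steps 2 and 3 apply to the group with $r_h=2$. Hence (C.3) holds, and (C.2) holds with $S$ replaced by the limit of $H^{-1}\sum_{r_h=2}X_h'X_h$. That limit is positive by (15). Steps 4 and 5 now give (14). □
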